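\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Se}{\mathbb{S}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}

\title{On the approximate tightness of SDP relaxations of QCQPs\\ with bounded overlap and arbitrarily many constraints}
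\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a definiteness assumption, the standard semidefinite program (SDP) relaxation of a quadratically constrained quadratic program (QCQP) is tight when the quadratic eigenvalue multiplicity $k$ is at least the number of constraints $m$. Gaussian rounding gives accuracy $\epsilon$ when $k$ is of order $\epsilon^{-2}\log m$. In this paper we remove the dependence on $m$. We define the overlap $d\le 2(m+1)$ of the constraints at a solution of the relaxation as the largest eigenvalue of an explicit matrix. If $k\ge C\epsilon^{-2}\log(d/\epsilon)$, then this solution is the midpoint of two points that reproduce its objective value and all of its constraint values, each up to $\epsilon$ times its natural scale. The bound on $k$ is optimal up to the constant when $d\ge 1/\epsilon\ge 6$. The proof rests on an algorithmic Lov\'asz local lemma for Gaussian space in which independence is replaced by a spectral condition and a margin. As a further consequence, any number of unit vectors with $\sum_i u_iu_i^\top\preceq dI$ can be mapped linearly into $O(\epsilon^{-2}\log(d/\epsilon))$ dimensions with all lengths preserved up to $1\pm\epsilon$.
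\end{abstract}

\section{Introduction}

We consider \emph{quadratically constrained quadratic programs} (QCQPs)
\begin{equation}\label{eq:qcqp}
\Opt:=\inf_{x\in\R^N}\left\{q_0(x):\ \begin{array}{l}q_i(x)\le 0,\ 1\le i\le m_I\\ q_i(x)=0,\ m_I<i\le m\end{array}\right\},
\end{equation}
where $q_i(x)=x^\top A_ix+2b_i^\top x+c_i$ with $A_i\in\Se^N$. The standard semidefinite program (SDP) relaxation adds a variable $Z\succeq0$ and replaces each $q_i(x)$ by
\[
q_i(x,Z):=q_i(x)+\ip{A_i,Z}.
\]

Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK22} showed that symmetry makes this relaxation tight. They measure symmetry by the \emph{quadratic eigenvalue multiplicity}, the largest $k$ such that $A_i=I_k\otimes\bA_i$ for all $i$. For general constraints, their results compare $k$ with $m$. If a small error is allowed, randomized rounding compares $k$ with $\log m$ instead. In both cases the required symmetry grows with the size of the problem.

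One would like a condition that reflects how strongly the constraints interact, whatever their number. If each constraint depends on a few independent random variables, and each variable appears in a few constraints, the Lov\'asz local lemma gives such a condition. It is rarely available for rounding an SDP. The matrix $Z$ is usually dense, so the constraints are all dependent under Gaussian rounding even when the $A_i$ are sparse.

We show that a spectral form of sparsity suffices. Given a pair $(x,Z)$, we normalize the constraints, add up their absolute values in the coordinates given by $Z$, and take the largest eigenvalue $d$ of the sum. We call $d$ the \emph{overlap} (Definition~\ref{def:overlap}). Our main result on QCQPs is that
\[
k\ \ge\ C\epsilon^{-2}\ln(d/\epsilon)
\]
suffices to round $(x,Z)$ with error at most $\epsilon$ in every normalized constraint. The constraints may be nonconvex, may be equalities, and may have linear terms. Neither $m$ nor $N$ appears in the bound.

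\subsection{Related work}

\subsubsection{Exact results}
Suppose that \eqref{eq:qcqp} is feasible and that some Lagrangian is strictly convex. Beck \cite{Beck} proved that the relaxation has the correct value when $k\ge m$. Wang and K{\i}l{\i}n\c{c}-Karzan proved that it gives the convex hull of the epigraph when $k\ge m+2$ \cite{WK22}, and later when $k\ge m$ \cite{WK24}. Both conclusions can fail for $m=k+1$ \cite[Proposition~1]{WK22}. For homogeneous problems, the rank bounds of Barvinok \cite{Bar95} and Pataki \cite{Pataki} require $k$ of order $\sqrt m$. Barvinok and Rudelson \cite{BR} gave a spectral criterion for exact solvability: the squares of an orthonormal basis of the transformed constraint matrices should sum to a matrix of norm at most $c/m$. Our conclusions are approximate, but our hypotheses do not become stronger as $m$ grows.

\subsubsection{Approximate results}
A feasible system of $m$ linear equations in $Y\succeq0$ with positive semidefinite coefficient matrices has a solution of rank $O(\epsilon^{-2}\log m)$ up to relative error $\epsilon$; see Barvinok \cite[Chapter~V]{BarBook} and So, Ye and Zhang \cite{SYZ}. This extends the Johnson--Lindenstrauss lemma \cite{JL}, which is optimal in the worst case \cite{LN}. Nemirovski, Roos and Terlaky \cite{NRT} proved an $O(\log m)$ approximation ratio for maximizing a quadratic form over $m$ concentric ellipsoids. All of these proofs draw a random point and take a union bound. Corollaries~\ref{cor:rank}--\ref{cor:nrt} give versions in terms of the overlap. Nonlinear embeddings whose dimension depends on the sizes of metric neighborhoods were constructed in \cite{BRS}. Our maps are linear, and we assume no combinatorial locality.

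\subsubsection{Local lemmas}
The local lemma of Erd\H{o}s and Lov\'asz \cite{EL} was made algorithmic by Moser \cite{Moser} and by Moser and Tardos \cite{MT}. From this line of work we take the idea of resampling a violated constraint and proving termination by an entropy comparison. The resampling oracles of Harvey and Vondr\'ak \cite{HV} go beyond product spaces, and Gily\'en and Sattath \cite{GS} use weak measurements to treat noncommuting quantum constraints. These results still use a dependency graph, which in our setting may be complete. The Gaussian walk of Lovett and Meka \cite{LM} also avoids a union bound, for constraints given by symmetric slabs. The sets that we allow need not be convex or symmetric.

\subsection{Overview and outline of paper}
\begin{enumerate}[(a)]
\item In Section~\ref{sec:framework}, we prove a local lemma for Gaussian space (Theorem~\ref{thm:lll}). In its simplest form, it concerns bad events on subspaces of dimension at most $r$ whose projections sum to at most $dI$. These events can be avoided simultaneously if their $\rho$-neighborhoods, for some $\rho\in(0,1]$, have measure at most $c(\rho^2/\max\{d,r\})^8$. The proof gives an algorithm whose expected number of steps is linear in the number of events.
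\item In Section~\ref{sec:overlap}, we define the overlap of a QCQP and relate the definition to the quadratic eigenvalue multiplicity.
\item In Section~\ref{sec:results}, we prove our rounding result (Theorem~\ref{thm:main}) and its convex hull form. Section~\ref{subsec:applications} applies it to rank reduction, to dimension reduction, and to a class of QCQPs without symmetry. Section~\ref{subsec:sharp} shows that the requirement on $k$ is optimal up to a constant factor when $d\ge1/\epsilon\ge6$.
\end{enumerate}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $\Se^n$ and $\Se^n_+$ for the symmetric and the positive semidefinite $n\times n$ matrices. For $A\in\Se^n$, let $A^+$ and $A^-$ be its positive and negative parts, so that $A=A^+-A^-$, and let $|A|=A^++A^-$. The Euclidean and Frobenius norms are $\norm{\cdot}$ and $\norm{\cdot}_F$. For a subspace $E$, let $\Proj_E$ be the orthogonal projection onto $E$ and let $\gamma_E$ be the standard Gaussian measure on $E$.

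\section{A general framework}\label{sec:framework}

Fix positive integers $J$ and $\bar w$. For each $j\in[J]$, we are given a matrix $M_j\in\Se^N_+$ and, for each $w\in[\bar w]$, a subspace $E_{j,w}\subseteq\R^N$ and a Borel set $B_{j,w}\subseteq E_{j,w}$. A point $\xi$ is \emph{safe for $j$} if $\Proj_{E_{j,w}}\xi\notin B_{j,w}$ for all $w$. The matrix $M_j$ specifies a margin. The case $\bar w=1$ contains all of the ideas; larger $w$ will let us treat quadratic forms of high rank.

\begin{assumption}\label{as:lll}
The number $\Lambda$ satisfies $\sum_{j=1}^JM_j^2\preceq\Lambda I$ and, for all $j$ and $w$,
\[
\tr M_j^2\le\Lambda,\qquad \dim E_{j,w}\le\Lambda w,\qquad \gamma_{E_{j,w}}(B_{j,w})\le\Lambda^{-8w}.
\]
\end{assumption}

\begin{theorem}\label{thm:lll}
There is an absolute constant $\Lambda_0$ with the following property. Suppose Assumption~\ref{as:lll} holds with $\Lambda\ge\Lambda_0$. Then there are $\xi,\xi^1,\dots,\xi^J\in\R^N$ such that, for every $j\in[J]$,
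\[
\xi^j\text{ is safe for }j\qquad\text{and}\qquad\norm{M_j(\xi-\xi^j)}\le1.
\]
The algorithm of Section~\ref{subsec:algorithm} finds such points in at most $10^4J$ steps in expectation.
\end{theorem}

\begin{corollary}\label{cor:lll}
Let $d,r\ge1$ and $\rho\in(0,1]$. Let $E_1,\dots,E_J$ be subspaces of dimension at most $r$ with $\sum_j\Proj_{E_j}\preceq dI$. Let $B_j\subseteq E_j$ be sets whose closed $\rho$-neighborhoods in $E_j$ have Gaussian measure at most
\[
\left(\frac{\rho^2}{\Lambda_0\max\{d,r\}}\right)^{8}.
\]
Then there is a $\xi$ with $\Proj_{E_j}\xi\notin B_j$ for all $j$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lll} to the neighborhoods, with $\bar w=1$, $M_j=\Proj_{E_j}/\rho$ and $\Lambda=\Lambda_0\max\{d,r\}/\rho^2$.
\end{proof}

We first describe the proof informally. Resampling a violated constraint discards an improbable value. A long run is therefore unlikely, provided that the choices of the algorithm reveal little information about its random input. The difficulty is that one resampling moves every constraint slightly, and these movements may add up. We follow them through very noisy observations, which reveal little. We test a constraint again when it may have moved by a constant. The number of such tests need not be proportional to the number of violations. We therefore also resample, very weakly, at each test that is passed. This makes a predicted movement between two tests slightly improbable, which pays for the additional test.

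\subsection{Partial resampling}

For $S_t\in\Se^N$ with $0\preceq S_t\preceq I$, let $D_t:=(I-S_t^2)^{1/2}$. Given $\xi_0,g_1,g_2,\ldots\in\R^N$, define
\begin{equation}\label{eq:move}
\xi_t:=D_t\xi_{t-1}+S_tg_t,\qquad y_t:=S_t\xi_{t-1}-D_tg_t,\qquad v_t:=S_t\xi_{t-1}.
\end{equation}
If $S_t=\Proj_E$, this replaces the component of $\xi_{t-1}$ in $E$ by that of $g_t$, and $\Proj_Ey_t=\Proj_E\xi_{t-1}$.

\begin{lemma}\label{lem:gauss}
Let $S_1,\dots,S_T$ be fixed, and let $\xi_0,g_1,\dots,g_T$ be independent standard Gaussian vectors. Then $y_1,\dots,y_T$ are independent standard Gaussian vectors. Moreover, $v=(v_1,\dots,v_T)$ is a centered Gaussian vector whose covariance is at most $4I$ and has trace $\sum_t\tr S_t^2$.
\end{lemma}
\begin{proof}
The map $(\xi_{t-1},g_t)\mapsto(\xi_t,y_t)$ is orthogonal, because $S_t$ and $D_t$ commute and $S_t^2+D_t^2=I$. By induction, $(y_1,\dots,y_t,\xi_t)$ is standard Gaussian for every $t$. This gives the first claim and the trace. Finally, $v_t=y_t+D_tg_t$, so $\ip{u,v}$ has standard deviation at most $2\norm{u}$ for every $u$.
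\end{proof}

\subsection{The algorithm}\label{subsec:algorithm}

Let $\eta:=\Lambda^{-6}$. The algorithm maintains a point $\xi_t$, an estimate $z_t$ of $\xi_t-\xi_0$, and a clock $\tau_j(t)$ for each $j$. Initially $\xi_0$ is standard Gaussian, $z_0=0$ and $\tau_j(0)=0$. Step $t\ge1$ leads from time $t-1$ to time $t$ as follows. The terms ``due'' and ``inspection'' are defined below.
\begin{enumerate}
\item If no index is due at time $t-1$, stop and return $\xi_{t-1}$. This does not count as a step. Otherwise, let $j_t$ be the least due index.
\item If $\xi_{t-1}$ is safe for $j_t$, the step is a \emph{pass} for $j_t$. Set $w_t=0$ and $S_t=\sqrt\eta\,M_{j_t}$. Otherwise, let $w_t$ be the least $w$ with $\Proj_{E_{j_t,w}}\xi_{t-1}\in B_{j_t,w}$, and set $S_t=\Proj_{E_{j_t,w_t}}$.
\item Draw new independent standard Gaussian vectors $g_t$ and $n_t$. Define $\xi_t$ and $v_t$ by \eqref{eq:move}, and set
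\[
\alpha_t:=-(I+D_t)^{-1}v_t,\qquad o_t:=\alpha_t+\Lambda n_t,\qquad z_t:=z_{t-1}+S_to_t.
\]
\item For every $j$, set $\tau_j(t):=\tau_j(t-1)+\Lambda^3\norm{M_jS_t}_F^2$. Then carry out the inspections.
\end{enumerate}
Note that $S_t\preceq I$, since $M_j^2\preceq\Lambda I$. As $D_t-I=-S_t^2(I+D_t)^{-1}$, the estimate makes the error
\begin{equation}\label{eq:error}
e_t:=(\xi_t-\xi_{t-1})-(z_t-z_{t-1})=S_t(g_t-\Lambda n_t)
\end{equation}
in step $t$.

A \emph{dyadic interval} of level $\ell\ge0$ is an interval $\mathcal I=[a2^{-\ell},(a+1)2^{-\ell})$ with $a$ a nonnegative integer. Step $t$ is \emph{attached} to the pair $(j,\mathcal I)$ if
\[
0<\tau_j(t)-\tau_j(t-1)\le4|\mathcal I|\qquad\text{and}\qquad\tfrac12\big(\tau_j(t-1)+\tau_j(t)\big)\in\mathcal I.
\]
Let $X_{j,\mathcal I}$ be the sum of $M_je_t$ over the attached steps. A pair with at least one attached step is \emph{inspected} in the first step in which $\tau_j$ reaches or exceeds the right endpoint of $\mathcal I$. No later step can be attached to it. The inspection raises an \emph{alarm for $j$} if $\norm{X_{j,\mathcal I}}>|\mathcal I|^{1/4}/40$. Each step is attached to finitely many pairs.

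An index $j$ is \emph{due} at time $t$ if it has had no pass so far. If its latest pass was in step $s+1$, it is due at time $t$ if at least one of the following holds:
\begin{enumerate}[(D1)]
\item $\tau_j(t)-\tau_j(s)\ge1$;
\item an alarm for $j$ was raised in one of the steps $s+1,\dots,t$;
\item $\norm{M_j(z_t-z_s)}>2/3$.
\end{enumerate}

The next lemma is a dyadic chaining argument on the clock of $j$.

\begin{lemma}\label{lem:track}
Let $s\le t$, and suppose that neither (D1) nor (D2) holds. Then
\[
\norm{M_j(\xi_t-\xi_s)-M_j(z_t-z_s)}\le1/3.
\]
\end{lemma}
\begin{proof}
The vector in question is $\sum_{u=s+1}^tM_je_u$. A step that does not advance $\tau_j$ has $M_jS_u=0$ and may be ignored. Consider the maximal dyadic intervals contained in $[\tau_j(s),\tau_j(t))$. They are disjoint, and there are at most two of each level.

Let step $u\in\{s+1,\dots,t\}$ advance $\tau_j$ by $\Delta>0$. The midpoint of its clock interval has distance at least $\Delta/2$ from the complement of $[\tau_j(s),\tau_j(t))$. It therefore lies in one of the maximal intervals, say $\mathcal I$. We have $|\mathcal I|<1$, and the parent of $\mathcal I$ meets the complement. Hence $\Delta/2\le2|\mathcal I|$, and $u$ is attached to $(j,\mathcal I)$. Conversely, every step attached to one of these intervals lies in $\{s+1,\dots,t\}$, and so does the step in which that interval is inspected.

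Thus $\sum_uM_je_u$ is the sum of $X_{j,\mathcal I}$ over the maximal intervals. No alarm was raised, so its norm is at most $\frac{2}{40}\sum_{\ell\ge0}2^{-\ell/4}<1/3$.
\end{proof}

\subsection{Termination}

Throughout this subsection, we cut off the algorithm after an arbitrary fixed number of steps. Let $T$ be the number of steps that it executes. The matrices $S_t$ range over a finite set, so the number of inspections is bounded and all expectations below are finite. Define
\[
P:=\E[\text{number of passes}],\qquad F:=\E\sum_{t\le T}w_t,\qquad L:=\eta P+F.
\]
By Assumption~\ref{as:lll},
\begin{equation}\label{eq:clock}
\E\sum_{t\le T}\tr S_t^2\le\Lambda L,\qquad\E\sum_{j}\tau_j(T)\le\Lambda^4\,\E\sum_{t\le T}\tr S_t^2\le\Lambda^5L.
\end{equation}

Let $\pi_\ell:=2\exp(-\Lambda2^{\ell/2}/32000)$. We fix $\Lambda_0\ge60000$ such that, for all $\Lambda\ge\Lambda_0$,
\begin{equation}\label{eq:pi}
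\pi_0\le\frac12\qquad\text{and}\qquad\sum_{\ell\ge0}2^\ell\pi_\ell\left(2+\ln\frac1{\pi_\ell}\right)\le\eta.
\end{equation}
This is possible because the sum decays exponentially in $\Lambda$. The \emph{cost} of an inspection of level $\ell$ is $\ln(1/\pi_\ell)$ if it raises an alarm, and $\ln(1/(1-\pi_\ell))$ otherwise.

\begin{lemma}\label{lem:alarm}
The expected number of alarms and the expected total cost of the inspections are each at most $\eta(\Lambda^5L+J)$.
\end{lemma}
\begin{proof}
We use the hyperbolic cosine as in \cite{Pinelis}. The function $f(x)=\cosh(\beta\norm{x})$ satisfies $\nabla^2f\preceq\beta^2fI$. If $\zeta$ is centered Gaussian, differentiating $\E f(x+\sqrt s\,\zeta)$ in $s$ therefore gives
\begin{equation}\label{eq:cosh}
\E f(x+\zeta)\le f(x)\exp\big(\beta^2\,\E\norm{\zeta}^2/2\big).
\end{equation}

Fix a pair $(j,\mathcal I)$ of level $\ell$. Whether step $t$ is attached to it is decided before $g_t$ and $n_t$ are drawn. By \eqref{eq:error}, given the past, $M_je_t$ is centered Gaussian with second moment
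\[
(1+\Lambda^2)\norm{M_jS_t}_F^2\le\frac2\Lambda\big(\tau_j(t)-\tau_j(t-1)\big).
\]
The clock intervals of the attached steps do not overlap and lie within distance $2|\mathcal I|$ of $\mathcal I$. These second moments thus sum to at most $V:=10|\mathcal I|/\Lambda$. Let $a:=|\mathcal I|^{1/4}/40$ and $\beta:=a/V$. By \eqref{eq:cosh}, the value of $f$ at the partial sum, divided by the product of the exponential factors so far, is a supermartingale. Starting it just before the first attached step gives
\[
\PP\big(\norm{X_{j,\mathcal I}}>a\big)\le2e^{-a^2/(2V)}\,\PP(\text{some step is attached})=\pi_\ell\,\PP(\text{some step is attached}).
\]
For each $j$, at most $2^\ell(\tau_j(T)+1)$ intervals of level $\ell$ have an attached step. Both claims now follow from \eqref{eq:clock}, \eqref{eq:pi} and the bound $\ln(1/(1-\pi_\ell))\le2\pi_\ell$.
\end{proof}

The \emph{record} of a run consists of the numbers $w_t$, the vectors $o_t$ and the outcomes of the inspections, in order. By induction on $t$, the record determines the due indices, $j_t$, $S_t$, $z_t$, the clocks, the pairs to be inspected, and $T$.

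Let $\omega=(\xi_0,g_1,g_2,\dots)$, and regard $\PP$ as the joint law of $\omega$ and the record. We compare it with a second law $\QQ$. Under $\QQ$, the vector $\omega$ is again standard Gaussian, but the record is generated independently of $\omega$. Each entry is drawn afresh as follows:
\begin{itemize}
\item $w_t$ equals $w\in[\bar w]$ with probability $p(w):=\Lambda^{-7w}$, and equals $0$ with the remaining probability $p(0)\ge1-2\Lambda^{-7}$;
\item $o_t$ has law $N(0,\Lambda^2I)$;
\item an inspection of level $\ell$ raises an alarm with probability $\pi_\ell$.
\end{itemize}
We define $\xi_t$, $y_t$ and $v_t$ by \eqref{eq:move} under both laws. Under $\QQ$, Lemma~\ref{lem:gauss} applies conditionally on the record.

Under $\PP$, given $\omega$ and the earlier entries, $o_t$ has law $N(\alpha_t,\Lambda^2I)$ and the other entries are deterministic. By the chain rule, the relative entropy $K:=\E\ln(d\PP/d\QQ)$ is
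\begin{equation}\label{eq:K}
K=\E\sum_{t\le T}\ln\frac1{p(w_t)}+\E\sum_{t\le T}\frac{\norm{\alpha_t}^2}{2\Lambda^2}+\E[\text{total cost of the inspections}].
\end{equation}
Here and below, $\E$ without a subscript refers to $\PP$. We will use the Gibbs variational inequality, which follows from Jensen's inequality:
\begin{equation}\label{eq:gibbs}
\E_{\QQ}\,e^\varphi\le1\quad\Longrightarrow\quad\E\,\varphi\le K.
\end{equation}

Call a pass for $j$ in step $t$ a \emph{drift pass} if it is not the first pass for $j$, and neither (D1) nor (D2) holds for $j$ at time $t-1$. Let $G$ be the expected number of drift passes.

\begin{lemma}\label{lem:lower}
We have
\[
8F\ln\Lambda\le K,\qquad\eta G\le288K,\qquad\E\norm{v}^2\le2\Lambda L+16K.
\]
\end{lemma}
\begin{proof}
We apply \eqref{eq:gibbs} three times. In each case we check its hypothesis conditionally on the record, using Lemma~\ref{lem:gauss}.

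First, consider the event that $\Proj_{E_{j_t,w_t}}y_t\in B_{j_t,w_t}$ for all $t\le T$ with $w_t\ge1$. Its conditional probability under $\QQ$ is at most $\Lambda^{-8\sum_tw_t}$, and it holds almost surely under $\PP$. Take $\varphi=8\ln\Lambda\sum_tw_t$ on this event and $\varphi=-\infty$ elsewhere. This gives the first inequality.

Second, consider a drift pass for $j$ in step $t$, and let $s$ be the step of the previous pass for $j$. Condition (D3) must hold at time $t-1$. Let $\theta$ be the unit vector in the direction of $M_j(z_{t-1}-z_{s-1})$. Under $\PP$, Lemma~\ref{lem:track} gives
\[
\ip{\theta,v_t-v_s}=\sqrt\eta\,\ip{\theta,M_j(\xi_{t-1}-\xi_{s-1})}\ge\sqr\eta/3.
\]
Write the sum of the left-hand sides over all drift passes as $\ip{u,v}$. The vector $u$ and the number $n$ of drift passes are functions of the record. Each step appears at most once as $t$ and at most once as $s$, so $\norm{u}^2\le4n$. Take $\varphi=\beta\ip{u,v}-2\beta^2\norm{u}^2$ with $\beta=\sqrt\eta/48$. Then $\E_{\QQ}e^\varphi\le1$, while under $\PP$ we have
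\[
\varphi\ge\big(\beta\sqrt\eta/3-8\beta^2\big)n=\eta n/288.
\]

Third, if $\zeta$ is a centered Gaussian variable of variance $\mu\le4$, then $\E e^{\zeta^2/16}=(1-\mu/8)^{-1/2}\le e^{\mu/8}$. We may thus take $\varphi=\norm{v}^2/16-\sum_t\tr S_t^2/8$, and then apply \eqref{eq:clock}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lll}]
We bound the three terms in \eqref{eq:K}. As $\ln(1/p(0))\le4\Lambda^{-7}$, the first is at most $7F\ln\Lambda+4L/\Lambda$. As $\norm{\alpha_t}\le\norm{v_t}$, Lemma~\ref{lem:lower} bounds the second by $L/\Lambda+8K/\Lambda^2$. Lemma~\ref{lem:alarm} bounds the third by $L/\Lambda+\eta J$. Using $7F\ln\Lambda\le7K/8$ and $8/\Lambda^2\le1/16$, we obtain
\begin{equation}\label{eq:Kupper}
K\le96L/\Lambda+16\eta J.
\end{equation}

Next, we count the passes. At most $J$ of them are first passes. For a fixed $j$, the periods between consecutive passes do not overlap. Thus (D1) accounts for at most $\sum_j\tau_j(T)$ passes, and (D2) accounts for at most one pass per alarm. All other passes are drift passes. By \eqref{eq:clock} and Lemma~\ref{lem:alarm},
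\[
P\le2J+2\Lambda^5L+G.
\]
Lemma~\ref{lem:lower} gives $F\le K$ and $\eta G\le288K$. Together with \eqref{eq:Kupper}, this yields
\[
L=\eta P+F\le2\eta J+\frac{2L}{\Lambda}+289K\le4626\,\eta J+\frac{27746}{\Lambda}L.
\]
Since $\Lambda\ge60000$, we conclude that $\E T\le P+F\le L/\eta\le10^4J$.

This bound does not depend on the cutoff. By monotone convergence, the algorithm without a cutoff executes at most $10^4J$ steps in expectation, and in particular it stops almost surely. At that time $T$, no index is due. Let $\xi:=\xi_T$, and let $\xi^j:=\xi_s$, where $s+1$ is the latest pass for $j$. Then $\xi^j$ is safe for $j$. As (D1)--(D3) all fail, Lemma~\ref{lem:track} gives $\norm{M_j(\xi-\xi^j)}\le2/3+1/3$.
\end{proof}

\section{Symmetry and overlap in QCQPs}\label{sec:overlap}

We now specify the units in which errors are measured, and the parameter that replaces $m$.

\begin{definition}\label{def:overlap}
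Let $\hat x\in\R^N$ and $Z\in\Se^N_+$, and let $k$ be a positive integer. Positive numbers $s_0,\dots,s_m$ are \emph{$k$-scales} at $(\hat x,Z)$ if, for every $i$,
\[
\ip{|A_i|,Z}\le s_i,\qquad\lambda_{\max}\big(Z^{1/2}|A_i|Z^{1/2}\big)\le\frac{s_i}k,\qquad\norm{Z^{1/2}\nabla q_i(\hat x)}\le\frac{s_i}{\sqrt k}.
\]
Their \emph{overlap} is $\max\{1,\,k\lambda_{\max}(Z^{1/2}HZ^{1/2})\}$, where
\[
H:=\sum_{i=0}^m\left(\frac{|A_i|}{s_i}+\frac{\nabla q_i(\hat x)\nabla q_i(\hat x)^\top}{s_i^2}\right).
\]
\end{definition}

By the triangle inequality, the overlap is at most $2(m+1)$. Every QCQP has $k$-scales for every $k$, but in general they grow with $k$. The next lemma shows that symmetry prevents this growth. It is the only place where we use the quadratic eigenvalue multiplicity.

\begin{lemma}\label{lem:sym}
Suppose $A_i=I_k\otimes\bA_i$ with $\bA_i\in\Se^n$ for all $i$. Given $Z'\in\Se^N_+$, let $Y\in\Se^n_+$ be the sum of its $k$ diagonal blocks, and let $Z:=\frac1kI_k\otimes Y$. Then $q_i(\hat x,Z)=q_i(\hat x,Z')$ for all $i$. Any positive numbers
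\[
s_i\ge\max\left\{\ip{|\bA_i|,Y},\ \norm{(I_k\otimes Y^{1/2})\nabla q_i(\hat x)}\right\}
\]
are $k$-scales at $(\hat x,Z)$. Their overlap is the larger of $1$ and $\lambda_{\max}\big((I_k\otimes Y^{1/2})H(I_k\otimes Y^{1/2})\big)$.
\end{lemma}
\begin{proof}
Both $\ip{A_i,Z}$ and $\ip{A_i,Z'}$ equal $\ip{\bA_i,Y}$. The matrix $Z^{1/2}|A_i|Z^{1/2}$ consists of $k$ identical positive semidefinite blocks and has trace $\ip{|\bA_i|,Y}$. Its largest eigenvalue is therefore at most $s_i/k$. The remaining claims follow by substituting for $Z$.
\end{proof}

\begin{example}\label{ex:bases}
Take any $d$ orthonormal bases of $\R^n$, and ask for $X\in\R^{n\times k}$ with $\norm{X^\top u}^2=1$ for each of the $m=dn$ basis vectors $u$. The relaxation is solved by $\hat x=0$ and $Y=I_n$. With all $s_i=1$, the overlap is $d$, whatever the value of $n$.

A Gaussian matrix $X$ needs $k=\Omega(\log n)$ columns to meet even the constraints of one basis within a factor of two, with constant probability. Moreover, for generic bases, each constraint is dependent on all the constraints from the other bases. Thus neither the union bound nor the usual local lemma gives a value of $k$ that is independent of $n$.
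\end{example}

\section{Approximate convex hull and tightness results}\label{sec:results}

\begin{theorem}\label{thm:main}
There is an absolute constant $C\ge1$ with the following property. Let $s_0,\dots,s_m$ be $k$-scales at $(\hat x,Z)$ with overlap at most $d$, and let $\epsilon\in(0,1/2]$. If
\[
k\ge C\epsilon^{-2}\ln(d/\epsilon),
\]
then there is a vector $h$ in the range of $Z$ such that, for both choices of sign,
\[
\big|q_i(\hat x\pm h)-q_i(\hat x,Z)\big|\le\epsilon s_i,\qquad i=0,\dots,m.
\]
The algorithm of Section~\ref{subsec:algorithm} finds $h$ in $O(m)$ steps in expectation.
\end{theorem}

We first describe the bad events for a single positive semidefinite form.

\begin{lemma}\label{lem:events}
Let $R\in\Se^N_+$ satisfy $\tr R\le1$ and $\lambda_{\max}(R)\le1/k$. Let $\delta\in(0,1/4]$ and $\Lambda\ge2$ satisfy $\delta^2k\ge144\ln\Lambda$. Then there are subspaces $E_w$ and Borel sets $B_w\subseteq E_w$, indexed by finitely many positive integers $w$, with $\dim E_w\le kw$ and $\gamma_{E_w}(B_w)\le\Lambda^{-8w}$, such that the following holds. If $\Proj_{E_w}\xi'\notin B_w$ for all $w$ and $\norm{R^{1/2}(\xi-\xi')}\le\delta$, then $|\xi^\top R\xi-\tr R|\le6\delta$.
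\end{lemma}
\begin{proof}
Order an orthonormal eigenbasis of $R$ by decreasing eigenvalue. Cut it into consecutive groups of size $kw$ for $w=1,2,4,\dots$, where the last group may be smaller. Let $E_w$ be the span of group $w$, let $R_w:=R\Proj_{E_w}$, and let $\mu_w:=\lambda_{\max}(R_w)$. Then $k\mu_1\le1$, and $kw\mu_w\le2\tr R_{w/2}$ for $w\ge2$. Hence $\sum_wkw\mu_w\le3$. Define
\[
B_w:=\{y\in E_w:\ |y^\top R_wy-\tr R_w|>\delta kw\mu_w\}.
\]
By \cite[Lemma~1]{LauM}, for a standard Gaussian $y\in E_w$ and $a>0$, the probability that $|y^\top R_wy-\tr R_w|$ exceeds $2\norm{R_w}_F\sqrt a+2\mu_wa$ is at most $2e^{-a}$. Take $a=\delta^2kw/16$ and use $\norm{R_w}_F\le\mu_w\sqrt{kw}$. This gives $\gamma_{E_w}(B_w)\le2\Lambda^{-9w}\le\Lambda^{-8w}$.

If $\xi'$ avoids these events, then $|\xi'^\top R\xi'-\tr R|\le3\delta$. Furthermore,
\[
|\xi^\top R\xi-\xi'^\top R\xi'|\le\delta\big(2\sqrt{1+3\delta}+\delta\big)\le3\delta.\qedhere
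\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta:=\epsilon/14$ and $\Lambda:=\max\{\Lambda_0,k,d\}$. If $C$ is large enough, then $\delta^2k\ge144\ln\Lambda$. This is clear when $\Lambda$ equals $\Lambda_0$ or $d$. When $\Lambda=k$, note that $k/\ln k$ is increasing for $k\ge3$, and that $\ln k_0\le\ln C+3\ln(d/\epsilon)$ for $k_0=C\epsilon^{-2}\ln(d/\epsilon)$.

Let $R_i^\pm:=Z^{1/2}A_i^\pm Z^{1/2}/s_i$ and $a_i:=Z^{1/2}\nabla q_i(\hat x)/s_i$. For $h=Z^{1/2}\xi$, we have
\begin{equation}\label{eq:expand}
\frac{q_i(\hat x\pm h)-q_i(\hat x,Z)}{s_i}=\big(\xi^\top R_i^+\xi-\tr R_i^+\big)-\big(\xi^\top R_i^-\xi-\tr R_i^-\big)\pm\ip{a_i,\xi}.
\end{equation}
We apply Theorem~\ref{thm:lll} with at most three indices $j$ for each $i$.
\begin{itemize}
\item For each $R\in\{R_i^+,R_i^-\}$, take the events of Lemma~\ref{lem:events} and $M_j=R^{1/2}/\delta$.
\item If $a_i\ne0$, take $E_{j,1}=\R a_i$, $B_{j,1}=\{y\in E_{j,1}:|\ip{a_i,y}|>\delta\}$ and $M_j=a_ia_i^\top/(\delta\norm{a_i})$. As $\norm{a_i}^2\le1/k$, this event has measure at most $2e^{-\delta^2k/2}\le\Lambda^{-8}$.
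\end{itemize}
For unused values of $w$, take $E_{j,w}=\{0\}$ and $B_{j,w}=\emptyset$. In all cases $\tr M_j^2\le\delta^{-2}\le k\le\Lambda$, and
\[
\sum_jM_j^2=\delta^{-2}Z^{1/2}HZ^{1/2}\preceq\frac d{\delta^2k}I\preceq\Lambda I.
\]
Thus Assumption~\ref{as:lll} holds. For the point $\xi$ given by Theorem~\ref{thm:lll}, the three terms in \eqref{eq:expand} have absolute value at most $6\delta$, $6\delta$ and $2\delta$. These bounds sum to $\epsilon$.
\end{proof}

To state the convex hull form of this result, define the relaxed epigraph
\[
\mathcal D_\epsilon:=\left\{(x,t):\ \begin{array}{l}q_0(x)\le2t+\epsilon s_0\\ q_i(x)\le\epsilon s_i,\ 1\le i\le m_I\\ |q_i(x)|\le\epsilon s_i,\ m_I<i\le m\end{array}\right\}.
\]
The following corollary is immediate.

\begin{corollary}\label{cor:hull}
Suppose the hypotheses of Theorem~\ref{thm:main} hold, that $(\hat x,Z)$ is feasible for the SDP relaxation, and that $q_0(\hat x,Z)\le2\hat t$. Then $(\hat x,\hat t)$ is the midpoint of two points of $\mathcal D_\epsilon$. If, in addition, all constraints are inequalities and $q_i(\hat x,Z)\le-\epsilon s_i$ for $i\in[m]$, then \eqref{eq:qcqp} is feasible and $\Opt\le q_0(\hat x,Z)+\epsilon s_0$.
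\end{corollary}

\subsection{Applications of Theorem~\ref{thm:main}}\label{subsec:applications}

We begin with rank reduction. Here a few large eigenvalues may be discarded before the overlap is computed.

\begin{corollary}\label{cor:rank}
Let $\bA_1,\dots,\bA_m,Y\in\Se^n_+$ with $\beta_i:=\ip{\bA_i,Y}>0$. Let $d\ge1$ and $\epsilon\in(0,1/2]$. Let $p$ be the number of eigenvalues of $\sum_iY^{1/2}\bA_iY^{1/2}/\beta_i$ that exceed $d$. Then there is a $Y'\in\Se^n_+$ with $|\ip{\bA_i,Y'}-\beta_i|\le\epsilon\beta_i$ for all $i$ and
\[
\rank Y'\le p+\left\lceil C\epsilon^{-2}\ln(d/\epsilon)\right\rceil.
\]
\end{corollary}
\begin{proof}
Let $\Pi$ project onto the span of the corresponding $p$ eigenvectors. Let $Y_1:=Y^{1/2}\Pi Y^{1/2}$, $Y_2:=Y-Y_1$ and $k:=\lceil C\epsilon^{-2}\ln(d/\epsilon)\rceil$. Take $q_0=0$, $q_i(x)=x^\top(I_k\otimes\bA_i)x$, $\hat x=0$ and $Z=\frac1kI_k\otimes Y_2$. By Lemma~\ref{lem:sym}, the numbers $s_0=1$ and $s_i=\beta_i$ are $k$-scales with overlap at most $d$. Write the vector from Theorem~\ref{thm:main} as $h=(h_1,\dots,h_k)$ with $h_l\in\R^n$, and set $Y':=Y_1+\sum_lh_lh_l^\top$.
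\end{proof}

Taking $Y=I$ and $\bA_i=u_iu_i^\top$, and factoring $Y'=\Phi^\top\Phi$, gives a Johnson--Lindenstrauss lemma in which the number of vectors does not appear.

\begin{corollary}\label{cor:jl}
Let $u_1,\dots,u_m\in\R^n$ be unit vectors with $\sum_iu_iu_i^\top\preceq dI$, and let $\epsilon\in(0,1/2]$. For $k=\lceil C\epsilon^{-2}\ln(d/\epsilon)\rceil$, there is a linear map $\Phi:\R^n\to\R^k$ with $1-\epsilon\le\norm{\Phi u_i}^2\le1+\epsilon$ for all $i$.
\end{corollary}

In particular, $O(\epsilon^{-2}\log(d/\epsilon))$ columns suffice in Example~\ref{ex:bases} for every $n$. Our last application makes no symmetry assumption.

\begin{corollary}\label{cor:nrt}
Consider the problem $\max\{x^\top A_0x:\ x^\top A_ix\le1,\ i\in[m]\}$, where $A_0\in\Se^N$, $A_1,\dots,A_m\succeq0$ and $\sum_{i=1}^mA_i\succ0$. Let $Z$ maximize $\ip{A_0,Z}$ subject to $Z\succeq0$ and $\ip{A_i,Z}\le1$ for $i\in[m]$, and let $\nu$ be the optimal value. Let
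\[
d:=\max\Big\{1,\ \lambda_{\max}\Big(\sum_{i=1}^mZ^{1/2}A_iZ^{1/2}\Big)\Big\}\le m.
\]
Then some feasible $x$ has $x^\top A_0x\ge c\,\nu/\ln(2d)$, where $c>0$ is an absolute constant.
\end{corollary}
\begin{proof}
We may assume $\nu>0$. The SDP is strictly feasible and bounded. By complementary slackness, there is a $\lambda\ge0$ with $(A_0-\sum_i\lambda_iA_i)Z=0$. We will only use points in the range of $Z$, so we may replace $A_0$ by $\sum_i\lambda_iA_i\succeq0$. Let $k:=\lceil4C\ln(2d+2)\rceil$.

Suppose $Z^{1/2}A_0Z^{1/2}$ has a unit eigenvector $u$ with eigenvalue at least $\nu/k$. Then $x=Z^{1/2}u$ is feasible and has value at least $\nu/k$. Otherwise, $s_0=\nu$ and $s_1=\dots=s_m=k$ are $k$-scales at $(0,Z)$ with overlap at most $d+1$. Theorem~\ref{thm:main} with $\epsilon=1/2$ gives $h^\top A_0h\ge\nu/2$ and $h^\top A_ih\le1+k/2\le k$ for $i\in[m]$. Take $x=h/\sqrt k$.
\end{proof}

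\subsection{On the sharpness of Theorem~\ref{thm:main}}\label{subsec:sharp}

The following construction adds linear constraints to the example in \cite[Proposition~1]{WK22}.

\begin{proposition}\label{prop:sharp}
Let $k\ge1$ and $d\ge6$ be integers, and let $b:=\min\{k,\lfloor\log_5(d-1)\rfloor\}$. There is a QCQP with quadratic eigenvalue multiplicity $k$ such that
\begin{itemize}
\item its SDP relaxation has a feasible point at which $s_0=\dots=s_m=1$ are $k$-scales with overlap at most $d$, but
\item every $x$ violates some constraint by at least $\frac14\sqrt{b/k}$.
\end{itemize}
\end{proposition}
\begin{proof}
Split the coordinates of $\R^k$ into $\lceil k/b\rceil\le2k/b$ blocks of size at most $b$. In the unit sphere of each block, choose a $\frac12$-net with at most $5^b$ points, and let $U$ be the union of these nets. Take $q_0=0$ and the constraints
\[
\norm{x}^2-1=0,\qquad\ip{u,x}=0\quad\text{for all }u\in U.
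\]
Every $A_i$ is a multiple of $I_k$. The pair $(0,I_k/k)$ is feasible for the relaxation, and the numbers $s_i=1$ are $k$-scales there. As the blocks are orthogonal, the overlap is $1+\lambda_{\max}(\sum_{u\in U}uu^\top)\le1+5^b\le d$.

If $\norm{x}^2\le1/2$, the first constraint is violated by at least $1/2$. Otherwise, some block of $x$ has norm at least $\frac12\sqrt{b/k}$. Some $u$ in the net of that block then has $\ip{u,x}\ge\frac14\sqrt{b/k}$.
\end{proof}

For $\epsilon<1/4$, the conclusion of Theorem~\ref{thm:main} can therefore hold in general only if
\[
k\ge\frac{\lfloor\log_5(d-1)\rfloor}{16\epsilon^2}.
\]
When $d\ge1/\epsilon\ge6$, we have $\ln(d/\epsilon)\le2\ln d$, so this matches the hypothesis of the theorem up to a constant factor.

\begin{remark}
For bounded $d$ and small $\epsilon$, the two bounds differ by a factor of order $\log(1/\epsilon)$, and we have not closed this gap. We have also made no attempt to optimize the constants or the exponent $8$ in Assumption~\ref{as:lll}.
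\end{remark}

\medskip
\noindent\emph{Corrections.} In the proof of Lemma~\ref{lem:lower}, the right-hand side of the first display should read $\sqrt\eta/3$. The example cited twice as \cite[Proposition~1]{WK22} is the first proposition of Section~4.3 of that paper (Proposition~2 in its numbering).

\end{document}
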